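# A Short Proof of Global Convergence for Trust-Region Interior-Point Algorithms with Pointwise Bounds in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorems of Ulbrich, Ulbrich, and Heinkenschloss (*SIAM J. Control Optim.*, 37 (1999), pp. 731–764) for affine-scaling trust-region methods in $L^p$, $2\le p\le\infty$. The setting is theirs: a continuous and pointwise bounded gradient, bounded model Hessians, admissible scalings, and a fraction of Cauchy decrease. Along a nonterminating run, the $L^q$-norm of the scaled gradient has lower limit zero for $1\le q<\infty$. It has limit zero if the scaled gradient is uniformly continuous. Every accumulation point satisfies the second-order necessary conditions if the objective is $C^2$, the scaled gradient is continuous, the steps attain a fraction of optimal decrease, and their additional conditions on the second-order terms hold. All three results rest on one elementary property of the radius update.

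**Key words.** Trust-region methods, affine scaling, bound constraints, infinite-dimensional optimization, global convergence, second-order conditions.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C48

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u\in U: a\le u\le b\}.$$

The space is $U=L^p(\Omega)$, $2\le p\le\infty$, where $\Omega\subset\mathbb R^n$ has Lebesgue measure $0<\mu(\Omega)<\infty$. The bounds belong to $V=L^\infty(\Omega)$ and satisfy $b-a\ge\nu>0$. The objective is defined on an open set $\mathcal D\subset U$ containing $\mathcal B$.

Ulbrich, Ulbrich, and Heinkenschloss [13] extended the interior trust-region method of Coleman and Li [1] to (P). Their main result, Theorem 7.3 of [13], concerns $C^2$ objectives, consistent Hessian approximations, and steps with a fraction of optimal decrease. Under the hypotheses recalled in §§ 2–3, it states that every accumulation point of the iterates satisfies the second-order necessary conditions. It builds on two first-order results, Theorems 6.4 and 6.7 of [13]. We reprove all three, for the same algorithm and with no additional hypothesis.

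The argument in [13] is indirect. It restates the second-order condition in terms of a scaled Hessian and transports a direction of negative curvature to the scaled models at nearby iterates. It then derives a contradiction from three possible behaviors of the radius. The first-order theorems enter as prerequisites and need their own analysis of the radii.

We examine the radius only once. Lemma 4.2 shows that every iterate is close to one of two kinds of iterate:

- one at which the radius is small and the step is not very successful;
- one at which the radius is not small and the step is accepted.

In the first case the predicted decrease is bounded by a multiple of the Taylor remainder. In the second it is bounded by a multiple of the decrease of $f$ still to come. For $C^2$ objectives with consistent Hessians, it follows that each accumulation point is the limit of a subsequence along which

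$$pred_k=o\big(\min\{\Delta_k,1\}^2\big).$$

We then insert test steps into the model and pass to the limit, as one does when deriving the necessary conditions at a local minimizer. This needs neither the scaled Hessian nor the first-order convergence theorems. It also weakens one hypothesis of the second-order theorem: the scaled gradient need only be continuous, rather than uniformly continuous.

Several ingredients are known. The alternative above comes from Fletcher's proof [4, Thm. 5.1.1], which finds *one* second-order accumulation point for an unconstrained method in $\mathbb R^N$. Shultz, Schnabel, and Byrd [10] reached *every* accumulation point by forcing the radius to grow after very successful steps; see also [2, § 6.6]. The geometric sum in Lemma 4.2 is their device, as used in [13]. Our contribution is to combine these two ideas into a statement about the update rule alone, valid from any starting index, and to deduce the theorems directly from it. The Cauchy estimate goes back to Powell [7], and the passage from lower limit to limit is the argument of Thomas [11]. Cutting off test directions near the bounds is taken from [13].

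Other analyses address different settings. First-order convergence is treated by Toint [12] in Hilbert space and by Manns [6] in metric spaces. Curtis, Lubberts, and Robinson [3] obtain concise second-order proofs in $\mathbb R^N$ by changing the update rule. Rieussec and Bastin [8], [9] treat many update rules in $\mathbb R^N$ through lower bounds on the radius in terms of a criticality measure. Such bounds are not available here, since a rejected step may reduce the radius arbitrarily. No result of any of these papers is used in our proofs.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle v,w\rangle=\int_\Omega vw\,dx$, and $U'=L^{p'}(\Omega)$ with $1/p+1/p'=1$. Pointwise relations hold almost everywhere, and $\chi_A$ is the indicator function of $A$. The set $\mathcal B$ carries the topology of $U$. Its subset $\mathcal B^\circ$ consists of those $u$ with $a+\delta\le u\le b-\delta$ for some $\delta>0$. We put $g=\nabla f$ and abbreviate $f(u_k),g(u_k),\dots$ to $f_k,g_k,\dots$.

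Sections 2 and 3 state the assumptions and the algorithm, with the labels of [13]. Section 4 contains the three lemmas on which the analysis rests. The first-order theorems follow in § 5 and the second-order theorem in § 6. An appendix treats two particular scalings.

## 2. Problem setting, optimality conditions, and affine scaling

**2.1. The objective and the necessary conditions.** The assumptions on $f$ are the following.

- **(A1)** $f$ is Fréchet differentiable on $\mathcal D$, and $g:\mathcal B\to U'$ is continuous.
- **(A2), (A3)** For all $u\in\mathcal B$, $g(u)\in V$ and $\|g(u)\|_\infty\le c_1$.
- **(A4)** $f$ is twice continuously differentiable on $\mathcal D$. If $p=\infty$, then for each $u\in\mathcal B$ the operator $\nabla^2f(u)$ belongs to $\mathcal L(U,U')$, and $\nabla^2f(u)h_k\to0$ in $U'$ whenever $h_k\in V$ and $h_k\to0$ in every $L^q(\Omega)$, $q<\infty$.

For $p<\infty$ the last two properties are automatic. For every $p$, (A4) makes $\nabla^2f:\mathcal B\to\mathcal L(U,U')$ continuous, because $U'$ embeds isometrically in $U^*$.

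The necessary optimality conditions at a point $\bar u$ are:

- **(O1)** $\bar u\in\mathcal B$.
- **(O2)** $g(\bar u)=0$ where $a<\bar u<b$, $\;g(\bar u)\ge0$ where $\bar u=a$, and $g(\bar u)\le0$ where $\bar u=b$.
- **(O3)** $\langle s,\nabla^2f(\bar u)s\rangle\ge0$ for every $s\in V$ that vanishes where $\bar u\in\{a,b\}$.

**2.2. Affine scaling.** The method assigns two functions $d(u),e(u)\in V$ to each $u\in\mathcal B$. The basic choice of $d$ is

$$d_{\rm I}(u)=\begin{cases}u-a&\text{where } g(u)>0,\\ b-u&\text{where } g(u)<0,\\ \min\{u-a,b-u\}&\text{where } g(u)=0.\end{cases}$$

A second choice in [13] uses $c=\min\{\zeta(b-a),\kappa\}$, with $0<\zeta\le1/2$ and $\kappa\ge1$:

$$d_{\rm II}(u)=\begin{cases}\min\{|g(u)|,c\}&\text{where } -g(u)>u-a\text{ and }u-a\le b-u,\\ \min\{|g(u)|,c\}&\text{where } g(u)>b-u\text{ and }b-u\le u-a,\\ \min\{u-a,b-u,c\}&\text{elsewhere.}\end{cases}$$

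In general, the following conditions are imposed for all $u\in\mathcal B$, with constants independent of $u$.

- **(D1)** $d(u)\ge0$, with equality exactly where $u=a$ and $g(u)\ge0$, or $u=b$ and $g(u)\le0$.
- **(D2)** There is $\delta_d>0$ such that, for each $\delta\in(0,\delta_d]$, we have $d(u)\ge\varepsilon_d(\delta)>0$ where $a+\delta\le u\le b-\delta$.
- **(D3)** $d(u)\le d_{\rm I}(u)$. Hence $d(u)\le c_d:=\|b-a\|_\infty$.
- **(D4)** $0\le e(u)\le c_e$, and $e(u)=0$ where $g(u)=0$.
- **(D5)** $e(u)=d'(u)g(u)$ for a function $d'(u)$ with $|d'(u)|\le c_{d'}$.

Fix $r\ge1/2$. The *scaled gradient* is $\hat g(u)=d(u)^rg(u)$. If $\hat g(u)=0$, then at each point either $g(u)$ or $d(u)$ vanishes. Thus (D1) gives

$$u\in\mathcal B,\quad \hat g(u)=0\quad\Longrightarrow\quad \text{(O1) and (O2) hold at }u.\tag{1}$$

We will also refer to the following two assumptions.

- **(A6)** $\hat g:\mathcal B\to U'$ is uniformly continuous.
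- **(A6′)** $g:\mathcal B\to U'$ is uniformly continuous, and $d=d_{\rm I}$ or $d=d_{\rm II}$.

## 3. The algorithm

**3.1. Model and trial steps.** At an iterate $u_k\in\mathcal B^\circ$ the model is

$$\psi_k(s)=\langle s,g_k\rangle+\tfrac12\langle s,M_ks\rangle,\qquad M_k=B_k+C_k.$$

Here $B_k\in\mathcal L(U,U')$ is symmetric, and $C_k$ is multiplication by $e_k/d_k\ge0$. Given a radius $\Delta_k>0$ and a positive weight $w_k\in V$, the feasible steps form the set

$$\mathcal F_k=\{s\in U: u_k+s\in\mathcal B,\ \|w_ks\|_p\le\Delta_k\}.$$

The assumptions on $B_k$ and $w_k$ are:

- **(A5)** $\|B_k\|_{U,U'}\le c_2$ for all $k$.
- **(A7)** For every accumulation point $\bar u$ of $(u_k)$ and every $\varepsilon>0$, there is $\delta>0$ such that $\|B_k-\nabla^2f(\bar u)\|_{U,U'}\le\varepsilon$ whenever $\|u_k-\bar u\|_p\le\delta$.
- **(W)** $\|d_k^rw_k\|_\infty\le c_w$ and $\|w_k^{-1}\|_\infty\le c_{w'}$ for all $k$.

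Fix $\beta,\beta_0>0$. Every trial step $s_k$ satisfies $u_k+s_k\in\mathcal B^\circ$, $\|w_ks_k\|_p\le\beta_0\Delta_k$, and the *fraction of Cauchy decrease condition*

$$\psi_k(s_k)<\beta\inf\{\psi_k(s): s\in\mathcal F_k,\ s=-\tau d_k^{2r}g_k,\ \tau\ge0\}.\tag{2}$$

In § 6 we require the stronger *fraction of optimal decrease condition*

$$\psi_k(s_k)<\beta\inf\{\psi_k(s):s\in\mathcal F_k\}.\tag{3}$$

**3.2. Formulation of the algorithm.** Set

$$ared_k=f_k-f(u_k+s_k),\qquad pred_k=-\langle s_k,g_k\rangle-\tfrac12\langle s_k,B_ks_k\rangle,\qquad \rho_k=\frac{ared_k}{pred_k}.$$

**Algorithm 3.1** ([13, Algorithms 4.6 and 4.8]). The data are $u_0\in\mathcal B^\circ$, $\Delta_0>0$, $0<\eta_1<\eta_2<\eta_3<1$, and $0<\gamma_1<1<\gamma_2<\gamma_3$. For $k=0,1,\dots$:

1. Stop if $\hat g_k=0$. Otherwise compute a trial step $s_k$.
2. If $\rho_k>\eta_1$, accept the step: $u_{k+1}=u_k+s_k$. Otherwise $u_{k+1}=u_k$.
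3. Choose

$$\Delta_{k+1}\in\begin{cases}(0,\gamma_1\Delta_k]&\text{if }\rho_k\le\eta_1,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\gamma_2\Delta_k]&\text{if }\eta_2\le\rho_k<\eta_3,\\ [\gamma_2\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k\ge\eta_3.\end{cases}$$

If the algorithm stops, then (O1) and (O2) hold by (1). As in [13], the convergence theorems concern infinite runs.

**Standing assumptions.** In §§ 4–6, (A1)–(A3), (A5), (D1)–(D4), and (W) hold, and $(u_k)$ is an infinite sequence generated by Algorithm 3.1.

## 4. Decrease and radius estimates

We put

$$t_k=\min\{\Delta_k,1\},\qquad \sigma_k=\|\hat g_k\|_2>0.$$

Since $\|s_k\|_p\le\beta_0c_{w'}\Delta_k$ and $|s_k|\le b-a$, there is a constant $L$ with

$$\|s_k\|_p\le Lt_k\quad\text{for all }k.\tag{4}$$

**Lemma 4.1.** *There is $c_3>0$ such that, for all $k$,*

$$pred_k\ge-\psi_k(s_k)\ge c_3\,t_k\,\sigma_k^4.\tag{5}$$

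*Proof.* The first inequality holds because $C_k\ge0$. Let $v=-d_k^{2r}g_k$. By (A3), (D3), (D4), (W), and $r\ge1/2$,

$$|v|\le c_1c_d^{2r-1}d_k,\qquad |w_kv|\le c_wc_1c_d^r,\qquad e_kv^2/d_k\le c_ec_1^2c_d^{4r-1},\qquad |\hat g_k|\le c_1c_d^r.$$

Together with (A5) and (D3), these bounds give a constant $K\ge1$, independent of $k$, such that

$$|v|\le Kd_{\rm I}(u_k),\qquad \|w_kv\|_p\le K,\qquad \langle v,M_kv\rangle\le K,\qquad \sigma_k^2\le K.$$

Take $\tau=t_k\sigma_k^2/K^2\le t_k/K$. Where $v\ne0$, the function $d_{\rm I}(u_k)$ is the distance to the bound toward which $v$ points. Hence $\tau v\in\mathcal F_k$. Since $K\tau\le\sigma_k^2$,

$$\psi_k(\tau v)\le-\tau\sigma_k^2+\tfrac12K\tau^2\le-\tfrac12\tau\sigma_k^2.$$

Now (2) yields (5) with $c_3=\beta/(2K^2)$. □

In particular, $pred_k>0$ and $(f_k)$ is nonincreasing. By (A3) and the mean value theorem, $f$ is bounded on $\mathcal B$. Therefore $f_k\downarrow f_*$ for some $f_*\in\mathbb R$.

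The next lemma uses only (4) and steps 2 and 3 of the algorithm.

**Lemma 4.2.** *For every $k$ and every $\delta>0$ there is an index $l\ge k$ such that*

$$\|u_l-u_k\|_p\le\frac{L\gamma_2}{\gamma_2-1}\,\delta$$

*and at least one of the following holds:*

(i) $\Delta_l\le\gamma_3\delta$ *and* $\rho_l<\eta_3$;

(ii) $\Delta_l>\delta$ *and* $\rho_l>\eta_1$.

*Proof.* Call an iteration $i$ *shrinking* if $\Delta_i>\gamma_3\delta$ and $\rho_i\le\eta_1$. Call it *growing* if $\Delta_i\le\delta$ and $\rho_i\ge\eta_3$. An iteration of neither kind satisfies (i) or (ii): distinguish $\Delta_i\le\delta$, $\ \delta<\Delta_i\le\gamma_3\delta$, and $\Delta_i>\gamma_3\delta$.

A run of either kind is finite, since the radius decreases or increases at least geometrically along it. A growing iteration leaves a radius of at most $\gamma_3\delta$, so it is never followed by a shrinking one. Starting at $k$, we therefore meet shrinking iterations $k,\dots,m-1$, then growing iterations $m,\dots,l-1$, and then an iteration $l$ of neither kind. Either run may be empty.

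Shrinking steps are rejected, so $u_m=u_k$. By (4),

$$\|u_l-u_k\|_p\le L\sum_{i=m}^{l-1}\Delta_i\le L\delta\,(1+\gamma_2^{-1}+\gamma_2^{-2}+\cdots).\qquad\square$$

**Lemma 4.3.** *Let $\bar u$ be an accumulation point of $(u_k)$. Let $j=1$, or let $j=2$ and assume (A4) and (A7). Then there is a subsequence along which*

$$u_k\to\bar u\qquad\text{and}\qquad pred_k/t_k^{\,j}\to0.$$

*Proof.* For each $n\ge1$ choose $k\ge n$ with $\|u_k-\bar u\|_p\le1/n$ and $f_k-f_*\le n^{-3}$. Lemma 4.2 with $\delta=1/n$ gives an index $l=l(n)\ge k$, and $u_l\to\bar u$ as $n\to\infty$.

If (ii) holds, then $t_l\ge1/n$ and the step is accepted. Hence

$$\eta_1\,pred_l\le f_l-f_{l+1}\le n^{-3}\le t_l^{\,j}/n.$$

If (i) holds, then $\|s_l\|_p\le Lt_l\le L\gamma_3/n$ and

$$(1-\eta_3)\,pred_l\le pred_l-ared_l=f(u_l+s_l)-f_l-\langle s_l,g_l\rangle-\tfrac12\langle s_l,B_ls_l\rangle.\tag{6}$$

By Taylor's theorem, the right-hand side is at most

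$$\|g(v_l)-g_l\|_{p'}\|s_l\|_p+\tfrac12c_2\|s_l\|_p^2\quad(j=1),\qquad \tfrac12\|\nabla^2f(v_l)-B_l\|_{U,U'}\|s_l\|_p^2\quad(j=2),$$

for some $v_l$ on the segment from $u_l$ to $u_l+s_l$. As $n\to\infty$ through the values for which (i) holds, $v_l\to\bar u$ and $t_l\to0$. The bound is therefore $o(t_l^{\,j})$, by (A1) if $j=1$ and by (A4) and (A7) if $j=2$. □

## 5. Convergence to first-order optimal points

For an accepted step, (4) and (5) give

$$\eta_1c_3\,\sigma_i^4\,\|u_{i+1}-u_i\|_p\le L\,(f_i-f_{i+1}).$$

For a rejected step both sides vanish. Summing, we obtain for every $\varepsilon>0$

$$\sigma_i\ge\varepsilon\ \text{ for }k\le i<l\quad\Longrightarrow\quad\|u_l-u_k\|_p\le\frac{L}{\eta_1c_3\varepsilon^4}\,(f_k-f_*).\tag{7}$$

We also note that a bounded sequence in $V$ that tends to zero in one space $L^q(\Omega)$, $1\le q<\infty$, does so in all of them. This follows from $\|v\|_1\le\mu(\Omega)^{1-1/q}\|v\|_q$ and $\|v\|_q^q\le\|v\|_\infty^{q-1}\|v\|_1$. Since $\hat g$ is bounded in $V$, it suffices to prove the next two theorems for $q=2$.

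**Theorem 5.1** ([13, Thm. 6.4]). *Under the standing assumptions,*

$$\liminf_{k\to\infty}\|\hat g_k\|_q=0\qquad\text{for all }1\le q<\infty.$$

*Proof.* Suppose that $\sigma_k\ge\varepsilon>0$ for all large $k$. By (7), $(u_k)$ is a Cauchy sequence, so it converges in $\mathcal B$. Lemma 4.3 with $j=1$ gives a subsequence along which $c_3\sigma_k^4\le pred_k/t_k\to0$. This is a contradiction. □

**Lemma 5.2.** *Let $d=d_{\rm I}$ or $d=d_{\rm II}$. Then $\hat g:\mathcal B\to U'$ is continuous, and it is uniformly continuous if $g$ is. In particular, (A6′) implies (A6).*

The proof is in § 8.

**Theorem 5.3** ([13, Thm. 6.7]). *If (A6) or (A6′) holds in addition to the standing assumptions, then*

$$\lim_{k\to\infty}\|\hat g_k\|_q=0\qquad\text{for all }1\le q<\infty.$$

*Proof.* By Lemma 5.2 we may assume (A6). Fix $\varepsilon>0$. By Theorem 5.1, for each $k$ there is a first index $l(k)\ge k$ with $\sigma_{l(k)}<\varepsilon$. By (7), $\|u_{l(k)}-u_k\|_p\to0$. Hence $\hat g_{l(k)}-\hat g_k\to0$ in $U'$, and therefore in $L^2(\Omega)$. It follows that $\limsup_k\sigma_k\le\varepsilon$. □

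## 6. Convergence to second-order optimal points

The following theorem contains [13, Thm. 7.3]. Its continuity hypothesis follows from (A6). By Lemma 5.2, that hypothesis also holds whenever $d=d_{\rm I}$ or $d=d_{\rm II}$.

**Theorem 6.1.** *In addition to the standing assumptions, let (A4), (A7), and (D5) hold, let all trial steps satisfy (3), and let $\hat g:\mathcal B\to U'$ be continuous. Then every accumulation point $\bar u\in U$ of $(u_k)$ satisfies (O1)–(O3).*

*Proof.* Since $\mathcal B$ is closed, $\bar u\in\mathcal B$. All limits in $k$ are taken along the subsequence given by Lemma 4.3 with $j=2$. By (5) and $t_k\le1$,

$$c_3\sigma_k^4\le pred_k/t_k^2\to0.$$

Continuity gives $\hat g(\bar u)=0$, and (O2) follows from (1).

To prove (O3), put $H=\nabla^2f(\bar u)$ and

$$\Omega_\delta=\{a+2\delta\le\bar u\le b-2\delta\},\qquad 0<\delta\le\delta_d.$$

We first show that $\langle h,Hh\rangle\ge0$ for every $h\in V$ that vanishes outside $\Omega_\delta$. Write $\varepsilon_d=\varepsilon_d(\delta)$. After multiplying $h$ by a positive constant, we may assume that $|h|\le\delta$ and $c_w\varepsilon_d^{-r}\|h\|_p\le1$. Define

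$$h_k=h\,\chi_{\{|u_k-\bar u|\le\delta\}}.$$

Then $|h_k-h|\le|u_k-\bar u|$ pointwise, so $h_k\to h$ in $U$.

Where $h_k\neq0$ we have $a+\delta\le u_k\le b-\delta$. At these points $d_k\ge\varepsilon_d$ by (D2), $w_k\le c_w\varepsilon_d^{-r}$ by (W), and $g(\bar u)=0$ by (O2). Consequently $\pm t_kh_k\in\mathcal F_k$. Moreover, (D5) and (A1) give

$$0\le\langle h_k,C_kh_k\rangle\le c_{d'}\,\delta^2\varepsilon_d^{-1}\,\|g_k-g(\bar u)\|_1\to0.$$

With (A7), this shows that $\langle h_k,M_kh_k\rangle\to\langle h,Hh\rangle$.

Now apply (3) to both test steps and average, so that the linear terms cancel:

$$-pred_k\le\psi_k(s_k)\le\frac\beta2\big(\psi_k(t_kh_k)+\psi_k(-t_kh_k)\big)=\frac\beta2\,t_k^2\,\langle h_k,M_kh_k\rangle.$$

Dividing by $t_k^2$ and passing to the limit yields $\langle h,Hh\rangle\ge0$.

Finally, let $s$ be as in (O3) and put $s^\delta=s\chi_{\Omega_\delta}$. As $\delta\downarrow0$, dominated convergence gives $s^\delta\to s$ in every $L^q(\Omega)$, $q<\infty$. Thus $H(s-s^\delta)\to0$ in $U'$ by (A4). By the symmetry of $H$,

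$$\langle s,Hs\rangle=\langle s^\delta,Hs^\delta\rangle+\langle s+s^\delta,H(s-s^\delta)\rangle\ge-2\|s\|_p\|H(s-s^\delta)\|_{p'}\to0.$$

This proves (O3). □

**Remark 6.2.** Coleman and Li [1] subtract $\frac12\langle s_k,C_ks_k\rangle$ from both $ared_k$ and $pred_k$; see [13, Remark 4.7]. Our proofs cover this variant as well. They use only $pred_k\ge-\psi_k(s_k)$, the bound $ared_k\le f_k-f(u_k+s_k)$, and the identity in (6), and all three remain true.

## 7. Conclusions

Under the hypotheses of [13], its three global convergence theorems follow from one Cauchy estimate and one property of the radius update. The second-order theorem can be proved directly in the original variables, for all $2\le p\le\infty$ at once. For the scalings $d_{\rm I}$ and $d_{\rm II}$ it needs no uniform continuity assumption.

The common treatment has two costs, neither of which affects the statements. Estimate (5) is cruder than the Cauchy estimate of [13]. Also, our first-order proofs use the growth of the radius for $\rho_k\ge\eta_3$, which is part of the algorithm but is needed in [13] only at second order.

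## 8. Appendix

*Proof of Lemma 5.2.* Write $y=u-a$, $z=b-u$, and $g=g(u)$, so that $c=\min\{\zeta(y+z),\kappa\}$. We claim that

$$d_{\rm I}^{\,r}\,g=y^r\max\{g,0\}-z^r\max\{-g,0\},\qquad d_{\rm II}=\min\big\{c,\ \max\{y,-g\},\ \max\{z,g\}\big\}.\tag{8}$$

(The second expression resembles the scalings of Kanzow and Klug [5].)

The first identity is immediate. Both sides of the second are invariant under $(y,z,g)\mapsto(z,y,-g)$, so we may assume $g\ge0$. Its right-hand side is then $\min\{c,y,\max\{z,g\}\}$, and there are three cases.

- If $g\le z$, both sides equal $\min\{c,y,z\}$.
- If $g>z>y$, both sides equal $\min\{c,y\}$.
- If $g>z$ and $z\le y$, then $c\le y$, and both sides equal $\min\{c,g\}$.

By (8), for either scaling we have $\hat g(u)=F(y,z,g)$ pointwise, where $F$ is continuous on the compact set $[0,c_d]^2\times[-c_1,c_1]$. Since $F$ is bounded and uniformly continuous, for each $\varepsilon>0$ there is $K_\varepsilon$ with

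$$|F(\xi)-F(\xi')|\le\varepsilon+K_\varepsilon\sum_{i=1}^3|\xi_i-\xi_i'|.$$

Hence, for $u,v\in\mathcal B$,

$$\|\hat g(u)-\hat g(v)\|_{p'}\le\varepsilon\,\mu(\Omega)^{1/p'}+K_\varepsilon\big(2\|u-v\|_{p'}+\|g(u)-g(v)\|_{p'}\big).$$

Both assertions follow, because $U$ embeds continuously in $U'$. □
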